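# THE RETRIEVAL MINIMUM OF THE HOPFIELD MODEL AT SMALL LOAD:

Claude

*Autonomous unpublished manuscript*

# SHARP LIMITS TO UNIQUENESS AND CONVEXITY

**Abstract:** The overlap distribution of the Hopfield model with $M\approx\alpha N$ Bernoulli patterns is governed by a random function $\Phi_{N,\beta}$ on $\mathbb R^M$. Bovier and Gayrard proved that for $\alpha\le\alpha_0(\beta)$ this function is convex near each pattern, so that the retrieval minimum is unique. We determine, for small $\alpha$ and large $\beta$, how far both statements extend. 1) In a small fixed ball around a pattern, a single critical point gives way to exponentially many local minima at $1-\alpha\beta=(0.878\ldots+o(1))\,\alpha^{-1/2}e^{-1/2\alpha}$, as $\alpha\downarrow0$. 2) For $\alpha\beta\ge1+e^{-1/1000\alpha}$ we find the almost sure growth rate of the number of spin configurations that these minima encode, with a relative error exponentially small in $1/\alpha$. 3) For $b=\alpha\beta\le1$ and $\beta\uparrow\infty$, the largest ball around a Mattis state on which $\Phi_{N,\beta}$ is convex has squared radius $(1-b+b\ln b+o(1))/(2\ln\beta)$.

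## I. Introduction

Much of what is known rigorously about retrieval in the Hopfield model comes from the study of one explicit random function. Bovier and Gayrard [BG1] located its minima near the stored patterns, extending the zero temperature results of Newman [N] and of Komlós and Paturi [KP]. They also showed that the function is locally convex if $\alpha\le\alpha_0(\beta)$ ([BG1], Theorem 4.15). Their estimate deteriorates as $\beta$ grows, and in the remark after its proof they suggested that this loss could be avoided.

Local convexity later became the basis of their derivation of the replica symmetric solution of [AGS] and of the metastate [BG2, BG3]. At low temperatures it requires $\alpha$ to be at most of order $1/\beta$. By the cavity method, Talagrand reached $\alpha$ of order $1/\ln\beta$ (see [T2]), and the free energy has now been identified for all $\alpha$ and $\beta$ [ABC]. These results concern the Gibbs measure and the partition function. They do not say whether the retrieval minimum remains unique, or how far convexity extends. Here we answer both questions for small $\alpha$, with sharp constants.

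Let $\xi_i^\mu$ be independent symmetric signs, let $M=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed, and put $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. After convolution with a Gaussian of covariance $(\beta N)^{-1}\mathbb 1$, the law of the overlap vector has a density proportional to $e^{-\beta N\Phi_{N,\beta}}$, where

$$\Phi(m)\equiv\Phi_{N,\beta}(m)=\frac12\|m\|^2-\frac1{\beta N}\sum_{i=1}^N\ln\cosh\beta(\xi_i,m).\tag{1.1}$$

For $\beta=\infty$ we read $\beta^{-1}\ln\cosh\beta t$ as $|t|$. By symmetry it suffices to consider the first pattern. Let $e^\mu$ be the unit vectors, $B_\rho(m)$ the closed Euclidean ball, and $m^*$ the largest solution of $m=\tanh\beta m$. The *retrieval valley* is

$$\mathcal V=B_{\rho_0}(e^1),$$

where $\rho_0$ is a small absolute constant fixed in Section 3. The word *eventually* means almost surely for all but finitely many $N$, with $\alpha$ and $\beta$ fixed. We set

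$$\kappa=\int_{-1}^1\sqrt{\frac{1+x}{1-x}}\,e^{-x}dx=\pi\big(I_0(1)-I_1(1)\big),\qquad \chi=\frac{\kappa}{\sqrt{2\pi\alpha}}\,e^{-1/2\alpha},\tag{1.2}$$

where $I_0,I_1$ are modified Bessel functions. Numerically, $\kappa/\sqrt{2\pi}=0.878\ldots$

**Theorem 1:** *There is an absolute constant $\beta_0$, and for each $\epsilon\in(0,1)$ there is $\alpha_0>0$, such that the following holds for $\alpha\le\alpha_0$.*

*(i) If $\beta\ge\beta_0$ and $\alpha\beta\le1-(1+\epsilon)\chi$, then eventually $\Phi$ has exactly one critical point in $\mathcal V$, namely its minimizer over $\mathcal V$.*

*(ii) If $1-(1-\epsilon)\chi\le\alpha\beta\le\infty$, then eventually $\Phi$ has at least $e^{cN}$ local minima in $\mathcal V$, where $c=c(\alpha,\beta)>0$.*

Thus uniqueness is lost strictly before $\alpha\beta$ reaches one, by an amount smaller than every power of $\alpha$.

Slightly further on, the minima can be described and counted. A point $m$ encodes the configuration $(\operatorname{sgn}(\xi_i,m))_{i\le N}$, which we record through its *error set* $\{i:\xi_i^1(\xi_i,m)<0\}$. Let $\mathcal E$ be the family of error sets of the local minima of $\Phi$ in $\mathcal V$. For $\beta=\infty$, distinct minima have distinct error sets. Put

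$$\eta=e^{-1/1000\alpha},\qquad h_i=\frac1N\sum_{j\ne i}\xi_i^1\xi_j^1(\xi_i,\xi_j),$$

and let $H$ be Gaussian with mean $1$ and variance $\alpha$. For $\alpha\beta>1$ define

$$x_c=\sqrt{1-\tfrac1{\alpha\beta}},\qquad w=\alpha x_c-\tfrac1\beta\operatorname{artanh}x_c,\qquad p=\mathbb P[|H|\le w],\tag{1.3}$$

with $w=\alpha$ if $\beta=\infty$. Integrating the Gaussian density gives

$$p=(1+O(\alpha))\sqrt{2\alpha/\pi}\,\sinh(w/\alpha)\,e^{-1/2\alpha}.$$

Call a set of sites *admissible* if it contains $\{i:h_i<-w\}$ and is contained in $\{i:h_i\le w\}$.

**Theorem 2:** *There is $\alpha_0>0$ such that for $\alpha\le\alpha_0$ and $1+\eta\le\alpha\beta\le\infty$ the following holds eventually. Every set in $\mathcal E$ differs from some admissible set in at most $\eta pN$ sites, and every admissible set differs from some set in $\mathcal E$ in at most $\eta pN$ sites. Moreover,*

$$\Big|\frac1N\ln|\mathcal E|-p\ln2\Big|\le\eta p.\tag{1.4}$$

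**Remark:** At $\beta=\infty$, the value of $1-m_1$ at a minimum is twice the density of its error set. Also $\mathbb P[H\le\pm\alpha]\sim e^{\pm1}\sqrt{\alpha/2\pi}\,e^{-1/2\alpha}$. Hence the ratios of $1-m_1$ to the value $\sqrt{2\alpha/\pi}\,e^{-1/2\alpha}$ predicted in [AGS] fill out exactly the interval $[1/e,e]$, as $N\uparrow\infty$ and then $\alpha\downarrow0$. This is the limit to which the bounds of [BG1], Corollary 4.17, can be sharpened for local minima.

Finally, let $R_N$ be the supremum of the radii $\rho\ge0$ for which $\Phi$ is convex on $B_\rho(m^*e^1)$, and put $\psi(b)=1-b+b\ln b$.

**Theorem 3:** *For each $\epsilon>0$ there is $\beta_1$ such that for $\beta_1\le\beta<\infty$ and $0<\alpha\le1/\beta$, eventually*

$$\big|2R_N^2\ln\beta-\psi(\alpha\beta)\big|\le\epsilon.\tag{1.5}$$

For $1<\alpha\beta<\infty$ it is elementary that $R_N\le M^{-1/2}$ for large $N$. Indeed, a step of that length along $\pm\xi_1$ makes $(\xi_1,m)$ vanish, and the second derivative in that direction is then at most $1-\beta M/N$. Theorem 3 shows that the dependence on $\beta$ in [BG1], Theorem 4.15, cannot be removed, however small $\alpha$ is.

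**Remark:** The critical points of $\Phi$ are the stationary states of the graded response network of [Ho], with gain $\beta$ and with the Hebbian self-couplings retained. Non-rigorous treatments of such networks [KBH, SF] lead to a one-site equation in which the self-coupling is increased by an Onsager reaction term. This explains the form of Theorem 1: $\chi$ is the susceptibility at $\alpha\beta\approx1$, and the one-site equation becomes bistable when $\alpha\beta/(1-\chi)>1$. Gardner [G] computed the *expected* number of stable states near a pattern, without self-couplings. We know of no earlier rigorous determination of the threshold, or of the almost sure count, in the retrieval valley.

Two restrictions should be noted. For finite $\beta$ the upper bound in (1.4) counts error sets, not minima. Also, we do not claim that the minima within one valley are separated by extensive barriers.

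Section 2 collects the random matrix estimates, and Section 3 localizes the critical points. Section 4 proves uniqueness, by an induction over scales that bounds the number of nearly unstable sites. Section 5 constructs many minima, using perturbations of $\Phi$ whose minimizers are exact local minima of $\Phi$ itself. Section 6 proves Theorem 3.

## 2. Bounds on random submatrices

The letters $C,c$ denote positive absolute constants unless stated otherwise. Throughout, $\alpha$ is small. In Sections 2–5, $o(1)$ denotes a quantity that tends to zero as $\alpha\downarrow0$, uniformly over the range of $\beta$ considered. Estimates on random quantities are understood to hold eventually. We put

$$q=e^{-1/2\alpha}=\eta^{500},\qquad\varphi=q/\sqrt{2\pi\alpha}.$$

Thus $\chi=\kappa\varphi$, and $H$ has density $\varphi\,e^{h/\alpha-h^2/2\alpha}$.

Replacing $\xi_i$ by $\xi_i^1\xi_i$ does not change $\Phi$, so from now on $\xi_i^1=1$. Define

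$$J_{ij}=\frac{(\xi_i,\xi_j)}N,\qquad d=\frac MN\le\alpha,\qquad J^\circ=J-d\mathbb 1,\qquad m(x)=\frac1N\sum_ix_i\xi_i .$$

We write $J_A$ for a principal submatrix, $\mathbf 1$ for the vector of ones, and $\mathbf 1_A$ for the indicator vector of $A$. Then $h=J^\circ\mathbf 1$, and $m(\mathbf 1)=e^1+z$ with $z_1=0$. We use the following known facts.

**(F1)** Eventually $\|J\|\le2$, and hence $\|J^\circ\|\le2$ ([BG1], Section 2). By the Hoeffding and Bernstein inequalities, eventually $\|z\|_\infty\le N^{-1/3}$, and $\|z\|^2\to\alpha$ almost surely.

**(F2)** The empirical distribution of $(h_i)_{i\le N}$ converges weakly to the law of $H$, almost surely ([BG1], Lemma A.1). In particular, at most $e^{-1/32\alpha}N\le\eta^{30}N$ sites have $h_i\le3/4$.

**(F3)** If $f$ is a convex $K$-Lipschitz function of independent symmetric signs, then $\mathbb P[|f-\mathbb Ef|\ge tK]\le Ce^{-ct^2}$ [T1].

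The next lemma is a conditional form of the usual restricted isometry estimate.

**Lemma 2.1:** *Fix $\delta\in(0,1/2)$ and put $\ell=\ln(e/\delta)$. For each set of sites $A$, let $Q_A$ be a positive semidefinite $M\times M$ matrix depending only on $(\xi_j)_{j\notin A}$, and let $t_A=N^{-1}\operatorname{tr}Q_A$. Then eventually, for all $|A|\le\delta N$,*

$$\Big\|\big(N^{-1}(\xi_i,Q_A\xi_j)\big)_{i,j\in A}-t_A\mathbb 1\Big\|\le C\Big(\sqrt{t_A\|Q_A\|\delta\ell}+\|Q_A\|\delta\ell\Big).\tag{2.1}$$

**Proof:** The left side is unchanged if the $\xi_i$, $i\in A$, are multiplied by signs. We may therefore treat all their entries as independent symmetric signs. For a unit vector $u$, the coordinates of $V=\sum_{i\in A}u_i\xi_i$ are then independent and subgaussian, with variance one.

Condition on $Q_A$, and note that $\operatorname{tr}Q_A^2\le Nt_A\|Q_A\|$. The Hanson–Wright inequality [RV] gives

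$$\mathbb P\Big[|(V,Q_AV)-Nt_A|>C\big(\sqrt{Nt_A\|Q_A\|s}+\|Q_A\|s\big)\Big]\le2e^{-s}.$$

There are at most $e^{\delta\ell N}$ sets $A$. For each, the norm in (2.1) is at most twice the largest modulus of the quadratic form on a $\frac14$-net of at most $9^{\delta N}$ unit vectors. Take $s=5\delta\ell N$ and apply the Borel–Cantelli lemma. ◊

With $Q_A=\mathbb 1$ we obtain

$$\max_{|A|\le\delta N}\|J_A^\circ\|\le\theta(\delta)\equiv C(\sqrt{\alpha\delta\ell}+\delta\ell),\qquad \theta(\delta)\le C\sqrt\delta\ \text{ for } q^{10}\le\delta\le\alpha^2.\tag{2.2}$$

The same bound holds for every rectangular block of $J^\circ$ with rows and columns in such a set $A$.

## 3. Localization of the critical points

Fix $\rho_0\le1/10$ so small that, by (2.2), for all small $\alpha$,

$$\|J_A\|\le\tfrac1{20}\quad\text{whenever }|A|\le11\rho_0^2N.\tag{3.1}$$

We begin with a form of the energy barrier of [N, BG1].

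**Lemma 3.1:** *If a continuous function differs from $\Phi_{N,\infty}$ by at most $\rho_0^2/30$ on $\mathcal V$, then its minimizers over $\mathcal V$ lie in $B_{\rho_0/2}(e^1)$.*

**Proof:** We have $|1+t|\le1+t+\frac12t^2\mathbb 1_{\{t<-1\}}$. If $\|v\|\le\rho_0$, at most $2\rho_0^2N$ sites have $(\xi_i,v)<-1$. So (3.1) gives

$$\Phi_{N,\infty}(e^1+v)-\Phi_{N,\infty}(e^1)\ge\big(\tfrac12-\tfrac1{40}\big)\|v\|^2-\|z\|\|v\|.$$

For $\|v\|\ge\rho_0/2$ and small $\alpha$ this exceeds $\rho_0^2/10$. ◊

Since $|\Phi-\Phi_{N,\infty}|\le1/\beta$, the function $\Phi$ has a local minimum in $\mathcal V$ for $\beta\ge\beta_0$.

Let $I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$ and $U(x)=I(x)/\beta-dx^2/2$. For $x\in[-1,1]^N$ put

$$F(x)=\frac1N\sum_iU(x_i)-\frac{(x,J^\circ x)}{2N},$$

$$\Psi(m,x)=\frac12\|m\|^2+\frac1N\sum_i\Big(\frac{I(x_i)}\beta-x_i(\xi_i,m)\Big)=F(x)+\frac12\|m-m(x)\|^2.\tag{3.2}$$

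Then $\Phi(m)=\min_x\Psi(m,x)$, and the minimum is attained at $x_i(m)=\tanh\beta(\xi_i,m)$.

Call $x$ a *solution* if $m(x)\in\mathcal V$ and $x_i=\tanh\beta(Jx)_i$ for all $i$. For $\beta<\infty$ the solutions correspond bijectively to the critical points of $\Phi$ in $\mathcal V$, and the equations read

$$U'(x_i)=g_i,\qquad g\equiv J^\circ x.\tag{3.3}$$

If $x$ is a local minimum of $F$, then $m(x)$ is a local minimum of $\Phi$. Indeed, $x$ is interior because $I'(\pm1)=\pm\infty$, so $x=x(m(x))$. For $m$ near $m(x)$ we then have $\Phi(m)\ge F(x(m))\ge F(x)=\Phi(m(x))$.

For $\beta=\infty$ the equations are understood as $x_i=\pm1$ and $x_i(Jx)_i>0$. The solutions then correspond bijectively to the local minima in $\mathcal V$. A solution clearly gives a local minimum. Conversely, at a local minimum $m$, every $x$ that minimizes $\Psi(m,\cdot)$ has $m(x)=m$ by (3.2). This is impossible if some $(\xi_i,m)$ vanishes.

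Call $x\in[-1,1]^N$ a *quasi-solution* if $m(x)\in\mathcal V$ and

$$x_i=\tanh\beta\big((Jx)_i+r_i\big),\qquad|r_i|\le\eta^3,$$

for all $i$ outside a set of at most $qN$ *defects*. Let $S(x)$ consist of the defects and the sites with $(Jx)_i+r_i\le1/2$. Let

$$T(x)=\{i:|g_i-h_i|>\eta^3\}.$$

**Proposition 3.2:** *Put $\bar s=4e^{-1/32\alpha}+40e^{-2\beta}$. Eventually, every quasi-solution satisfies*

$$|S(x)|\le\bar sN,\qquad\|m(x)-m(\mathbf 1)\|^2\le\bar s.\tag{3.4}$$

*If $\alpha\beta\ge1/2$, then $\bar s\le\eta^{30}$, and moreover*

$$|T(x)|\le\eta^{10}qN.\tag{3.5}$$

**Proof:** Write $S=S(x)$, $s=|S|/N$, $y=\mathbf 1-x$ and $v=m(y)=m(\mathbf 1)-m(x)$.

A site of $S$ that is not a defect has $(\xi_i,m(x)-e^1)\le-0.45$. By (F1), $s\le q+10\rho_0^2\le11\rho_0^2$, and so $\|J_S\|\le1/20$. Outside $S$ we have $0\le y_i\le2e^{-\beta}$. Therefore

$$\|v\|^2\le8s\|J_S\|+16e^{-2\beta}\le\tfrac25s+16e^{-2\beta}.$$

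A site of $S$ that is not a defect and has $h_i>3/4$ satisfies $(\xi_i,v)\ge1/5$. By (F2),

$$s\le q+e^{-1/32\alpha}+25\|J_S\|\|v\|^2\le2e^{-1/32\alpha}+\tfrac12s+20e^{-2\beta}.$$

This proves (3.4).

Now let $\alpha\beta\ge1/2$, so that $e^{-2\beta}\le q^2$. Put $T=T(x)$ and $t=|T|/N$. Since $h-g=J^\circ y$, we have $t\eta^6\le4\|y\|^2/N\le C\eta^{30}$. Thus $|S\cup T|\le\eta^{22}N$. We estimate $J^\circ y$ on $T$ again, now splitting $y$ along $S$ and using (2.2):

$$t\eta^6\le C\eta^{22}\|y\|^2/N+Cq^2.\tag{3.6}$$

If $i\notin T$ is not a defect, then $(Jx)_i+r_i\ge h_i-2\alpha$, and hence

$$y_i^2\le4\min\big(1,e^{-(h_i-2\alpha)/\alpha}\big).$$

Since $\mathbb Ee^{-H/\alpha}=q$, (F2) gives $\|y\|^2/N\le4t+Cq$. Inserting this in (3.6) yields $t\le C\eta^{16}q$. ◊

## 4. Uniqueness: Proof of Theorem 1(i)

Existence follows from Lemma 3.1, so we must show that any two solutions $x,x'$ coincide. Put $\gamma=1-\alpha\beta$.

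### 4.1. Away from the threshold

The Hessian of $\Phi$ is

$$\nabla^2\Phi(m)=\mathbb 1-\frac\beta N\sum_i\frac{\xi_i\xi_i^t}{\cosh^2\beta(\xi_i,m)}.\tag{4.1}$$

On the segment from $m(x)$ to $m(x')$ we have $(\xi_i,m)>1/2$ for all $i\notin S(x)\cup S(x')$. Since $\beta\le1/\alpha$, we have $\bar s\le44e^{-\beta/32}$. Also $\theta(\delta)\le C\delta^{1/3}$. On this segment the smallest eigenvalue of (4.1) is therefore at least

$$1-\beta\big(\alpha+\theta(2\bar s)\big)-8\beta e^{-\beta}\ge\gamma-C\beta e^{-\beta/96}.$$

This is positive if $\gamma\ge1/2$ and $\beta\ge\beta_0$. It is also positive if $\eta^3\le\gamma\le1/2$, since then $\beta\ge1/2\alpha$. In both cases $x=x'$.

For the rest of the section we assume

$$(1+\epsilon)\chi\le\gamma\le\eta^3.\tag{4.2}$$

### 4.2. A bound on the linearized equation

Under (4.2),

$$U''(x)=\frac1\beta-d+\frac{x^2}{\beta(1-x^2)}\ge\frac{\gamma+x^2}\beta.$$

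So $U'$ has an inverse $X:\mathbb R\to(-1,1)$, and $X'$ is even and decreasing on $\mathbb R_+$. If $x_i=X(g_i)$ and $x_i'=X(g_i')$, let $G_i$ be the difference quotient $(x_i-x_i')/(g_i-g_i')$, or $X'(g_i)$ if $g_i=g_i'$. Then $1/G_i$ is the mean of $U''$ between $x_i$ and $x_i'$. Since $x^2+xx'+x'^2\ge3x^2/4$,

$$0<G_i\le\min\big(\beta/\gamma,\;4\beta/x_i^2\big).\tag{4.3}$$

The response is thus large only where $x_i$ is small. For a solution $x$ define

$$s_k=2^{-k}\eta^2,\qquad A_k=\{i:x_i^2\le s_k\},\qquad0\le k\le k_*,$$

where $k_*\ge1$ is the last index with $s_k\ge\max(q^{9/10},\gamma)$. We shall prove by induction that

$$|A_k|\le q\,s_k^{5/4}N.\tag{4.4}$$

The next lemma serves both for the induction and for the conclusion.

**Lemma 4.1:** *Let $1\le k\le k_*$, and let $x$ be a solution satisfying (4.4) for all indices less than $k$. Let $x'$ be a quasi-solution satisfying (3.3) outside $A_k$. Let $G$ be a positive diagonal matrix whose entries outside $A_k$ are the difference quotients above. If $\max_iG_i\le K\le\beta/q$, then $L=G^{1/2}J^\circ G^{1/2}$ satisfies*

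$$\|L\|\le(1+o(1))\sqrt{K\alpha\chi}+CK\sqrt{q\,s_k^{5/4}}+o(1).\tag{4.5}$$

*Eventually this holds simultaneously for all such $x,x',G$.*

**Proof:** Put $P=P_0=A_0\cup T(x)\cup T(x')$, and $P_l=A_l$ for $1\le l\le k$. By the hypothesis, (3.5) and $A_k\subset A_{k-1}$, we have $|P_l|\le3qs_l^{5/4}N$ for $0\le l\le k$. We estimate three blocks of $L$.

*The block $P\times P$.* By (2.2), $\|L_{P_k}\|$ is bounded by the second term of (4.5). Passing from $L_{P_{l+1}}$ to $L_{P_l}$ adds two rectangular blocks. Each has all its rows or all its columns in $P_l\setminus P_{l+1}$, where $G_i\le8\beta/s_l$. The norm therefore increases by at most

$$C\sqrt{K\beta/s_l}\,\sqrt{qs_l^{5/4}}\le C\beta s_l^{1/8}.$$

These increments sum to at most $C\beta\eta^{1/4}=o(1)$.

*The block $P^c\times P^c$.* For $j\notin P$ we have $G_j\le4\beta\eta^{-2}$, and both $g_j$ and $g_j'$ lie within $\eta^3$ of $h_j$. At most $\eta^{30}N$ sites have $h_j\le3/4$. At the other sites of $P^c$, $G_j\le X'(1/2)\le8\beta e^{-\beta}$. By (2.2) and (F1), this block has norm at most

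$$C\beta\eta^{13}+C\beta\eta^{-1}e^{-\beta/2}=o(1).$$

*The block $P^c\times P$.* It suffices to show that, for unit vectors $u$ supported on $P$,

$$\sum_{j\notin P}G_j(Ju)_j^2\le(1+o(1))\alpha\chi.\tag{4.6}$$

For any set $A$ put $h^A=J^\circ\mathbf 1_{A^c}$. Define

$$f_n(h)=\min\big(4\beta\eta^{-2},\,X'((|h|-n\eta^3)_+)\big),\qquad Q_A=\frac1N\sum_{j\notin A}f_2(h_j^A)\,\xi_j\xi_j^t.$$

The matrix $Q_A$ depends only on the sites outside $A$, and $\|Q_A\|\le8\beta\eta^{-2}$.

Let $P'$ be the set of $j\notin P$ with $|h_j-h_j^P|>\eta^3$. Since $h-h^P=J^\circ\mathbf 1_P$, we have $|P'|\le4\eta^{-6}|P|$. So $|P\cup P'|\le\eta^{30}N$, and (2.2) improves the bound to $|P'|\le C\eta^{24}|P|\le|P|$. By (2.2) again, the sites of $P'$ contribute at most $C\beta\eta^{-2}q\eta^{5/2}=o(\alpha\chi)$ to (4.6).

For the remaining sites $G_j\le f_2(h_j^P)$. Their contribution is at most $N^{-1}(V,Q_PV)$, where $V=\sum_iu_i\xi_i$. Apply Lemma 2.1 with $\delta=3q\eta^{5/2}$. Since $\|Q_P\|\delta\ell=o(\alpha\chi)$, it remains to show $t_P\le(1+o(1))\alpha\chi$. We have

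$$t_P\le\frac\alpha N\sum_jf_3(h_j)+4\alpha\beta\eta^{-2}\frac{|P'|}N,$$

and the last term is $o(\alpha\chi)$.

As $N\uparrow\infty$, $f_3$ converges uniformly to the same function with $d$ replaced by $\alpha$. The density of $H$ is at most $\varphi e^{h/\alpha}$. By (F2), the limit of $N^{-1}\sum_jf_3(h_j)$ is therefore at most

$$C\beta\eta\varphi+\varphi\,e^{3\eta^3/\alpha}\int X'(g)e^{g/\alpha}dg .$$

With $x=X(g)$, the integral becomes

$$\int_{-1}^1\exp\Big(\frac{\operatorname{artanh}x}{\alpha\beta}-x\Big)dx.$$

This tends to $\kappa$ as $\alpha\beta\to1$, by dominated convergence. Hence (4.6) holds. ◊

### 4.3. The number of nearly unstable sites

For a set $A$, omit the terms $i\in A$ from the sum in (1.1). Let $m^A$ minimize the resulting function over $\mathcal V$, with ties broken by a fixed rule. Then $m^A$ is independent of $(\xi_i)_{i\in A}$.

Let $\mathcal G$ be the deterministic set of vectors $e^1+z'+v$ with

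$$z_1'=0,\qquad\|z'\|_\infty\le N^{-1/3},\qquad\big|\|z'\|^2-\alpha\big|\le\alpha^3,\qquad\|v\|\le\alpha^3.$$

**Lemma 4.2:** *Eventually, for all $k\le k_*$ and all $A$ with $|A|\ge qs_k^{5/4}N$ and $m^A\in\mathcal G$,*

$$\sum_{i\in A}(\xi_i,m^A)^2>4s_k^3|A|.\tag{4.7}$$

**Proof:** Fix $m=e^1+z'+v\in\mathcal G$ and put $t=s_k^{3/2}$. Write $(\xi_i,m)=1+Y+Y'$, where $Y$ collects the coordinates $\mu\ge2$ with $|v_\mu|\le N^{-1/3}$.

There are at most $\alpha^6N^{2/3}$ other coordinates $\mu\ge2$. So $Y'$ is $v_1$ plus a sum of signs whose coefficient vector has norm at most $2\alpha^3$, and $Y$ has variance $\sigma^2=\alpha+O(\alpha^3)$. By the Berry–Esseen theorem, up to an error that vanishes uniformly as $N\uparrow\infty$,

$$\mathbb Ee^{-(\xi_i,m)^2/t^2}=\frac t{\sqrt{t^2+2\sigma^2}}\,\mathbb E\exp\Big(-\frac{(1+Y')^2}{t^2+2\sigma^2}\Big).$$

Use $(1+Y')^2\ge1+2Y'$ and the subgaussian bound on the Laplace transform of $Y'$. This shows that the expectation is at most $C\varphi t$.

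Condition on the sites outside $A$ and apply the exponential Markov inequality. For $|A|=n$, the probability that $m^A\in\mathcal G$ and (4.7) fails is at most $(C\varphi t)^n$. There are at most $(e/qs_k^{5/4})^n$ such sets. The product of these two bounds is $(Cs_k^{1/4}/\sqrt\alpha)^n\le2^{-n}$. Sum over $n$ and $k$, and apply the Borel–Cantelli lemma. ◊

**Proposition 4.3:** *Eventually, every solution satisfies (4.4) for all $k\le k_*$.*

**Proof:** Since $\gamma\le s_k$, we have $U''\le4s_k/\beta$ on $[-\sqrt{s_k},\sqrt{s_k}]$ for large $N$. So (3.3) gives

$$|g_i|\le s_k^{3/2}\quad\text{for }i\in A_k.\tag{4.8}$$

In particular $A_0\subset T(x)\cup\{i:|h_i|\le2\eta^3\}$. This set has at most $C\eta^3\varphi N\le q\eta^{5/2}N$ elements, which proves (4.4) for $k=0$.

Suppose that (4.4) first fails at some $k\ge1$. Put $A=A_k$, and note that $|A|\le|A_0|\le qN$. Omitting $A$ changes $\Phi$ by at most $C\sqrt q$ on $\mathcal V$, so $m^A$ is interior by Lemma 3.1. Set

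$$x_j'=\tanh\beta(\xi_j,m^A)\quad(j\notin A),\qquad x_i'=0\quad(i\in A).$$

Then $m(x')=m^A$, and $x'$ is a quasi-solution satisfying (3.3) outside $A$. By (3.4) and (F1), $m^A\in\mathcal G$. For $i\in A$ we have $g_i'=(\xi_i,m^A)$.

Apply Lemma 4.1 with $K=4\beta/s_k$, taking $G_i=K$ on $A$. Since $s_k\ge q^{9/10}$, all terms in (4.5) are $o(1)$, and so $\|L\|\le1/2$.

The vector $y=G^{-1/2}(x-x')$ satisfies $y_j=(Ly)_j$ for $j\notin A$. Hence $\|y\|\le2\|y_A\|$ and $\|Ly\|\le\|y_A\|$. It follows that

$$\|(g-g')_A\|=K^{-1/2}\|(Ly)_A\|\le K^{-1}\|x_A\|\le s_k^{3/2}\sqrt{|A|}.$$

Together with (4.8), this contradicts (4.7). ◊

**End of the proof of Theorem 1(i):** Let $x,x'$ be solutions. Apply Lemma 4.1 with $k=k_*$ and $K=\beta/\gamma$, using the difference quotients at all sites. Since $\gamma\ge q$ and $s_{k_*}\le2\max(q^{9/10},\gamma)$, the second term of (4.5) is at most

$$C\beta(q^{1/16}+\gamma^{1/8})=o(1).$$

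Moreover $K\alpha\chi\le1/(1+\epsilon)$. Thus $\|L\|<1$ for small $\alpha$. But $y=G^{-1/2}(x-x')$ satisfies $y=Ly$, so $x=x'$. ◊◊

## 5. Exponentially many local minima

For $\tau\in\{-1,0,1\}^N$, $0<B\le\alpha$ and a function $|\vartheta|\le1$, put

$$\Psi_\tau(m,x)=\Psi(m,x)-\frac BN\sum_i\tau_i\vartheta(x_i),\qquad F_\tau(x)=\Psi_\tau(m(x),x).$$

We minimize $\Psi_\tau$ over $\mathcal V\times D^N$. Here $D\subset[-1,1]$ is a compact set containing $\pm1$, on which $\vartheta$ is continuous.

The function $\min_x\Psi_\tau(\cdot,x)$ is within $B+1/\beta$ of $\Phi_{N,\infty}$. By Lemma 3.1 and (3.2), every minimizer $(m,x)$ has $m=m(x)\in B_{\rho_0/2}(e^1)$. Consequently $x$ is a local minimum of $F_\tau$ on $D^N$. It is also optimal under arbitrary changes of one coordinate, since these move $m(x)$ by $O(N^{-1/2})$.

We shall choose $D$ and $\vartheta$ so that the perturbation is constant near $x$, and yet $x$ depends strongly on $\tau$.

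### 5.1. Proof of Theorem 2

Let $x_N,w_N$ be given by (1.3) with $d$ in place of $\alpha$. They converge to $x_c,w$. The power series of $\operatorname{artanh}$ gives $w\ge\frac23\alpha x_c^3$. Hence

$$c\alpha\eta^{3/2}\le w\le\alpha,\qquad p\ge c\alpha\eta^{3/2}\varphi.\tag{5.1}$$

Given a solution $x$, call a site *regular* if $i\notin T(x)$ and $\big||h_i|-w\big|>2\eta^3$. By (3.5) and (F2), at most $C\eta^3\varphi N$ sites are not regular.

*Every error set is nearly admissible.* For $\beta<\infty$, the function $U'$ is odd, and its minimum on $[0,1)$ is $U'(x_N)=-w_N$. By (3.3), $x_i\ge0$ implies $g_i\ge-w_N$, and $x_i<0$ implies $g_i\le w_N$. The same holds for $\beta=\infty$. Thus $x_i$ has the sign of $h_i$ at every regular site with $|h_i|>w$.

*Every admissible set is nearly an error set.* Take $D=\{x_N\le|x|\le1\}$ and $\vartheta=\operatorname{sgn}$. The function

$$\Delta(g)=\min_{x\in D,\,x<0}\big(U(x)-gx\big)-\min_{x\in D,\,x>0}\big(U(x)-gx\big)$$

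is odd, strictly increasing and $2$-Lipschitz. Put $a=w-\eta^3$, so that $0<a<w_N$ for large $N$, and let $B=\Delta(a)/2$.

Let $x$ be a minimizer for $\tau\in\{\pm1\}^N$. If $x_i>0$, optimality in the $i$-th coordinate gives $\Delta(g_i)\ge-2B\tau_i=\Delta(-a\tau_i)$. The case $x_i<0$ is symmetric. Therefore

$$\operatorname{sgn}(x_i)\,(g_i+a\tau_i)\ge0\quad\text{for all }i.\tag{5.2}$$

In particular $\operatorname{sgn}(x_i)g_i>-w_N$. For $\beta=\infty$ this says that $x$ is a solution. For $\beta<\infty$ it says that $U(t)-g_it$ decreases as $t$ moves from $\operatorname{sgn}(x_i)x_N$ into $D$. So $|x_i|>x_N$ for all $i$, and $x$ is a local minimum of $F$.

In both cases $m(x)$ is a local minimum of $\Phi$. At a regular site with $|h_i|\le w$ we have $|g_i|<a$, and (5.2) forces $\operatorname{sgn}x_i=\tau_i$. As $\tau$ is arbitrary, every admissible set agrees with some error set at all regular sites.

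*Counting.* Both approximations involve at most $C\eta^3\varphi N\le\eta pN$ sites. By (5.1), the number of sets within that distance of a given set is at most

$$\exp(C\eta^3\varphi N/\alpha)\le\exp(\eta pN/2).$$

The number of admissible sets is $2^n$, where $n/N\to p$ by (F2). This proves (1.4). ◊◊

### 5.2. Proof of Theorem 1(ii)

By Theorem 2 we may assume $-\eta\le1-\alpha\beta\le(1-\epsilon)\chi$. Now $U$ may be convex, and the instability must come from the reaction of the other sites.

Take $D=[-1,1]$ and $x_0=\sqrt{\epsilon\chi/4}$. Let $\vartheta$ be smooth and odd, with $\vartheta'>0$ on $(-x_0,x_0)$ and $\vartheta=\operatorname{sgn}$ elsewhere. Choose $B\in(0,\alpha]$, independent of $N$, such that

$$B|\vartheta'|\le\eta^3,\qquad B|\vartheta''|\le\epsilon\alpha\chi/4.$$

Every minimizer $x$ is then a quasi-solution without defects, with $r_i=B\tau_i\vartheta'(x_i)$.

**Lemma 5.1:** *Eventually, for every $\tau$, every minimizer has $|x_i|>x_0$ for all $i$. In particular, $m(x)$ is a local minimum of $\Phi$.*

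**Proof:** Put $D_j=U''(x_j)-B\tau_j\vartheta''(x_j)$. The Hessian $\operatorname{diag}(D_j)-J^\circ$ of $NF_\tau$ is positive semidefinite. Suppose that $|x_i|\le x_0$. Then

$$D_i\le(1-\epsilon/2+o(1))\alpha\chi.\tag{5.3}$$

Let $X_0$ be the inverse of $x\mapsto\operatorname{artanh}x-x$, so that $\int X_0'(t)e^tdt=\kappa$. Choose a continuous function $f$, depending only on $\epsilon$ and compactly supported in $\mathbb R\setminus\{0\}$, with

$$0\le f\le X_0',\qquad\int f(t)e^tdt\ge(1-\epsilon/4)\kappa.$$

Let $A$ be the set of $j\notin T(x)\cup\{i\}$ with $h_j/\alpha\in\operatorname{supp}f$. For $j\in A$, the equation $U'(x_j)=h_j+O(\eta^3)$ gives $x_j=X_0(h_j/\alpha)+o(1)$. Hence $|x_j|>x_0$ and

$$1/D_j=(1+o(1))\,\alpha^{-1}X_0'(h_j/\alpha).\tag{5.4}$$

Apply Lemma 2.1, with arbitrarily small $\delta$, to singletons and the matrices

$$Q_{\{i\}}=\frac1N\sum_{j\ne i}f\big((h_j-J_{ij})/\alpha\big)\xi_j\xi_j^t.$$

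Since $\max_{i\ne j}|J_{ij}|\to0$, this and (F2) give, as $N\uparrow\infty$ and uniformly in $i$,

$$\sum_{j\ne i}f(h_j/\alpha)J_{ij}^2\to\alpha\,\mathbb Ef(H/\alpha)\ge(1-\epsilon/4-o(1))\alpha^2\chi.$$

By (2.2) and (3.5), the sites of $T(x)$ contribute at most $C\|f\|_\infty\eta^{10}q$ to this sum. With (5.4) we obtain

$$\Sigma\equiv\sum_{j\in A}J_{ij}^2/D_j\ge(1-\epsilon/4-o(1))\alpha\chi.\tag{5.5}$$

Test the Hessian on the vector $y$ with $y_i=1$, $y_j=J_{ij}/D_j$ on $A$, and $y_j=0$ elsewhere. The result is

$$D_i-\Sigma-(y_A,J_A^\circ y_A).$$

Since $|A|\le\eta^{30}N$, the last term has modulus at most $C\eta^{15}\Sigma\max_AD_j^{-1}=o(1)\Sigma$. By (5.3) and (5.5) the result is negative, a contradiction. ◊

Put $V(\tau)=-N\min\Psi_\tau$. Let $\tau$ now be uniform on $\{\pm1\}^N$ and independent of the patterns. In the rest of this section, $c'$ denotes positive constants that may depend on $\alpha,\beta,\epsilon$, but not on $N$.

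**Lemma 5.2:** *For large $N$, $\mathbb E[V(\tau)-V(0)]\ge c'N$.*

**Proof:** We switch on $\tau_1,\dots,\tau_N$ in turn and show that each step gains $c'$ in expectation.

Fix $i$, and condition on $\tau_1,\dots,\tau_{i-1}$ and on $(\xi_j)_{j\ne i}$. Write

$$m'=\frac1N\sum_{j\ne i}\xi_j=(1-\tfrac1N)e^1+z'.$$

With probability tending to one, uniformly in $i$, we have $\|z'\|_\infty\le2N^{-1/3}$ and $|\|z'\|^2-\alpha|\le\alpha/10$. We assume these bounds.

By (3.4), with probability tending to one all minimizers lie in $B_\alpha(m')\subset\mathcal V$. Each step changes $V$ by at most $B$. So, at the cost of an error that vanishes as $N\uparrow\infty$, we may optimize over $m\in B_\alpha(m')$. The value at $(\tau_1,\dots,\tau_{i-1},s,0,\dots,0)$ is then

$$W_s=\max_{|x|\le1}\big[W(x)+Bs\vartheta(x)\big],\qquad W(x)=x(\xi_i,m')-\frac{I(x)}\beta+\Upsilon(x\xi_i).$$

Here

$$\Upsilon(v)=\max_{m\in B_\alpha(m')}\big[(v,m-m')-E(m)\big],$$

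for a function $E$ that does not involve $\xi_i$. Thus $\Upsilon$ is convex and $\alpha$-Lipschitz, and each $W_s$ is convex and $2$-Lipschitz in $\xi_i$. The gain, averaged over $\tau_i$, is $\frac12(W_1+W_{-1})-W_0\ge0$. Put $\Gamma=W_1-W_{-1}$.

*Step 1: if $|\Gamma|\le B$, the gain is at least $c'$.* Let $\hat x$ maximize $W$. If $\vartheta(\hat x)\ge3/4$, then $W_1\ge W_0+3B/4$ and $W_{-1}\ge W_1-B$. The gain is then at least $B/4$. The case $\vartheta(\hat x)\le-3/4$ is symmetric.

Otherwise $\vartheta'\ge c'$ near $\hat x$. Insert $\hat x\pm t$ in the definition of $W_{\pm1}$, and use the convexity of $W+I/\beta$. For small $t$ this bounds the gain below by $c'Bt-t^2$, which proves Step 1.

*Step 2: tilting the law of $\xi_i$ changes the sign of $\Gamma$.* For $|t|\le t_0=4/\alpha$, let $\mathbb P_t$ make the $\xi_i^\mu$, $\mu\ge2$, independent signs with means $tz_\mu'$. Its density with respect to $\mathbb P_0$ has second moment $\prod_\mu(1+t^2z_\mu'^2)\le e^{18/\alpha}$. So for every event $\mathcal A$,

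$$\mathbb P_t[\mathcal A]^2\le e^{18/\alpha}\,\mathbb P_0[\mathcal A].\tag{5.6}$$

Under $\mathbb P_0$, the variable $\Upsilon(-\xi_i)$ is within $2\alpha$ of one with the law of $\Upsilon(\xi_i)$. By (F3),

$$|\Upsilon(\xi_i)-\Upsilon(-\xi_i)|\le1/4\tag{5.7}$$

except with probability $Ce^{-c/\alpha^2}$. By (5.6), (5.7) holds with $\mathbb P_{\pm t_0}$-probability $1-o(1)$. By Chebyshev's inequality, so does $\pm(\xi_i,m')\ge1$.

Suppose that (5.7) holds and $(\xi_i,m')\ge1$. By convexity, $\Upsilon(x\xi_i)\le\Upsilon(\xi_i)+1/4$ for $|x|\le1$. Hence, for $x\le1/2$,

$$W(1)-W(x)\ge\tfrac14-\tfrac1\beta>2B.$$

Both maxima $W_{\pm1}$ are then attained where $\vartheta=1$, so $\Gamma=2B$. The opposite sign is treated in the same way. Thus $\mathbb P_{\pm t_0}[\Gamma=\pm2B]=1-o(1)$.

*Step 3: $\mathbb P_0[|\Gamma|\le B]\ge c'$.* Let $\nabla_\mu$ be the absolute change of $\Gamma$ when $\xi_i^\mu$ is flipped. For a convex $2$-Lipschitz function, the squares of the decreases caused by single flips sum to at most $16$, as one sees from a subgradient. A flip changes $\mathbb P_t$-probabilities by at most a factor $2$. Therefore $\mathbb E_t\sum_\mu\nabla_\mu^2\le C$.

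Let $\zeta$ be $0$ below $-B/2$, $1$ above $B/2$, and linear in between. A flip changes $\zeta(\Gamma)$ by at most

$$B^{-1}\nabla_\mu\mathbb 1_{\{|\Gamma|\le B\}}+4B^{-2}\nabla_\mu^2.$$

Differentiate the product measure, as in the Margulis–Russo formula, and use the Schwarz inequality:

$$\Big|\frac d{dt}\mathbb E_t\zeta(\Gamma)\Big|\le CB^{-1}\|z'\|\,\mathbb P_t[|\Gamma|\le B]^{1/2}+CB^{-2}\|z'\|_\infty.$$

By Step 2, $\mathbb E_t\zeta(\Gamma)$ increases by at least $1/2$ between $-t_0$ and $t_0$. Since $\|z'\|_\infty\to0$, some $t$ has $\mathbb P_t[|\Gamma|\le B]\ge c'$. Now (5.6) proves Step 3, and Steps 1 and 3 prove the lemma. ◊

**End of the proof of Theorem 1(ii):** Both $V(0)$ and $\mathbb E_\tau V(\tau)$ are convex $2\sqrt N$-Lipschitz functions of the patterns. By (F3) and Lemma 5.2, their difference is eventually at least $c'N$.

Identify each error set with the sign vector equal to $-1$ on that set. By Lemma 5.1, the vector $(\vartheta(x_i))_i$ of any minimizer belongs to $\mathcal E$. The subgaussian maximal inequality then gives

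$$c'N\le\mathbb E_\tau V(\tau)-V(0)\le B\,\mathbb E_\tau\max_{\sigma\in\mathcal E}(\tau,\sigma)\le B\sqrt{2N\ln|\mathcal E|}.$$

Hence $\ln|\mathcal E|\ge c'N$. ◊◊

## 6. The radius of convexity: Proof of Theorem 3

### 6.1. The largest sparse eigenvalue

We need the sharp constant in (2.2) when $\delta\ln(1/\delta)$ is comparable to $\alpha$. Let $\xi_1',\dots,\xi_N'\in\{\pm1\}^n$ have independent symmetric entries, with $n/N\to a>0$. Put

$$J_{ij}'=(\xi_i',\xi_j')/N,\qquad\Lambda(\lambda)=\tfrac12(\lambda-1-\ln\lambda).$$

Part (i) below is the usual union bound; see [BCT, BT] for Gaussian matrices. Part (ii) shows that it is attained. Its last step, which upgrades a small probability by concentration, follows an idea of Frieze [Fr].

**Lemma 6.1:** *Let $\lambda>1$, $0<\delta<1/2$ and $k=\lfloor\delta N\rfloor$.*

*(i) If $0<\zeta<1$ and $\delta\ln(3e/\zeta\delta)<a\Lambda(\lambda)$, then eventually $\|J_S'\|\le(1-\zeta)^{-2}\lambda n/N$ for all $|S|\le k$.*

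*(ii) If $\lambda\le\lambda_0$, $\delta\le a$ and $\delta\ln(1/\delta)=a\Lambda(\lambda)$, then eventually*

$$\max_{|S|=k}\frac1{\sqrt{kn}}\Big\|\sum_{i\in S}\xi_i'\Big\|\ge\sqrt\lambda-C(\lambda_0)(\delta/a)^{1/4}.$$

**Proof:** Let $Y$ be a linear combination of independent signs with variance $\sigma^2$, and let $0<t<1/\sigma^2$. Gaussian linearization of the square gives

$$\mathbb Ee^{t(y+Y)^2/2}\le(1-t\sigma^2)^{-1/2}\exp\frac{ty^2}{2(1-t\sigma^2)}.\tag{6.1}$$

From now on $t=1-1/\lambda$.

(i) By (6.1), $\mathbb P[(u,J'u)\ge\lambda n/N]\le e^{-n\Lambda(\lambda)}$ for every unit vector $u$. Take a union bound over the sets $S$ and over $\zeta$-nets of size $(3/\zeta)^k$.

(ii) Here constants may depend on $\lambda_0$. Put $Y_A=k^{-1/2}\sum_{i\in A}\xi_i'$. For $|S|=k$, let $\mathbb Q_S$ be the probability measure with density

$$L_S=Z_k^{-n}\exp(t\|Y_S\|^2/2).$$

Under $\mathbb Q_S$ the $n$ patterns remain independent and identically distributed. By (6.1) and the central limit theorem, $Z_k\to\sqrt\lambda$, and the second moment $\lambda_k$ of a coordinate of $Y_S$ tends to $\lambda$.

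Let $A\subset S$, $r=|A|/k$ and $D_r=1+r(\lambda-1)$. By exchangeability, for large $k$ a coordinate of $Y_A$ has second moment at most $r+r^2(\lambda_k-1)$ under $\mathbb Q_S$. It is uniformly subgaussian, by (6.1) and Hölder's inequality. Bernstein's inequality and a union bound over the $2^k$ subsets show that

$$W=\max_{A\subset S}\big(\|Y_A\|^2-nrD_r\big)_+$$

has $\mathbb Q_S$-mean at most $C\sqrt{nk}$ for large $N$.

Let $|S'|=k$ and $S'\cap S=A$. Apply (6.1) to the sites of $S'\setminus S$, noting that $1-t(1-r)=D_r/\lambda$. With errors $o(n)$ as $N\uparrow\infty$,

$$\begin{aligned}\ln\mathbb E\big[L_{S'}\,\big|\,(\xi_i')_{i\in S}\big]&\le\tfrac n2\big(r(\lambda-1)-\ln D_r\big)+\lambda W+o(n)\\&\le|A|\ln(1/\delta)+\lambda W+o(n).\end{aligned}$$

The second line uses $\ln D_r\ge r\ln\lambda$ and the equation for $\delta$. The average of $\delta^{-|S\cap S'|}$ over $S'$ is at most

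$$\sum_{A\subset S}\delta^{-|A|}(k/N)^{|A|}\le2^k.$$

Let $\mathbb Q$ be the average of the measures $\mathbb Q_S$. Its relative entropy with respect to $\mathbb P$ is the $\mathbb Q_S$-mean of the logarithm of the average of the $L_{S'}$. By Jensen's inequality, applied conditionally on the sites of $S$, this entropy is at most $C\sqrt{nk}$.

For fixed $\lambda'<\lambda$, the event $\mathcal A=\{\max_S\|Y_S\|^2\ge\lambda'n\}$ has $\mathbb Q[\mathcal A]\to1$. The entropy inequality gives

$$\mathbb Q[\mathcal A]\ln(1/\mathbb P[\mathcal A])\le C\sqrt{nk}+\ln2,$$

so $\mathbb P[\mathcal A]\ge e^{-C\sqrt{nk}}$. The function $\max_S\|Y_S\|$ is convex and $1$-Lipschitz. By (F3), its mean is at least $\sqrt{\lambda'n}-C(nk)^{1/4}$. A second use of (F3), with $\lambda'$ close to $\lambda$, finishes the proof. ◊

### 6.2. Lower and upper bounds on the radius

In this subsection $b=\alpha\beta\le1$, and $o(1)$ refers to $\beta\uparrow\infty$.

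*Lower bound.* We may assume $\psi(b)>\epsilon$, which implies $b<1-\epsilon$. Put $\zeta=\epsilon/10$ and

$$\rho^2=\frac{\psi(b)-\epsilon}{2\ln\beta},\qquad\delta=\frac{\rho^2}{\beta(1-\zeta)^2},\qquad\lambda=\frac{(1-\zeta)^4}b>1.$$

Uniformly in $b$,

$$2\beta\alpha\Lambda(\lambda)\ge\psi(b)-4\zeta,\qquad2\beta\delta\ln\frac{3e}{\zeta\delta}\le\psi(b)-7\zeta+o(1).$$

The norms $\|J_S\|$ are unaffected by the normalization $\xi_i^1=1$. So Lemma 6.1(i) gives $\|J_S\|\le(1-\zeta)^2/\beta$ for all $|S|\le\delta N$.

Let $\|v\|\le\rho$. If $\lfloor\delta N\rfloor$ sites had $|(\xi_i,v)|\ge1-\zeta$, summing the squares over these sites would give

$$\lfloor\delta N\rfloor/N\le\rho^2/\beta=(1-\zeta)^2\delta,$$

which is false for large $N$. Hence $(\xi_i,m^*e^1+v)\ge\zeta/2$ at all but $\delta N$ sites. By (4.1), the Hessian at $m^*e^1+v$ is at least

$$1-(1-\zeta)^2-8\beta e^{-\beta\zeta}>0.$$

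Thus $R_N\ge\rho$.

*Upper bound for small $b$.* Fix a small $\zeta>0$. Let $l=2\lfloor\ln^2\beta\rfloor$, and let $n$ be the smallest even integer above $l^2/(2(1-\zeta)\ln\beta)$. Take

$$v=-\frac{m^*}l\,(e^2+\dots+e^{n+1}).$$

Then $(\xi_i,m^*e^1+v)=0$ whenever $\xi_i^2+\dots+\xi_i^{n+1}=l$. Since $I(x)\le x^2/2+x^4$, this event has probability at least

$$(n+1)^{-1}e^{-nI(l/n)}\ge\beta^{-1+\zeta-o(1)}>1/\beta.$$

By the law of large numbers, (4.1) is eventually negative in the direction $e^1$ at $m^*e^1+v$. So for every $\alpha$,

$$2R_N^2\ln\beta\le(1-\zeta)^{-1}+o(1).$$

Since $\psi(b)\to1$ as $b\downarrow0$, this proves the upper bound in (1.5) for $b\le b_0(\epsilon)$.

*Upper bound for $b_0\le b\le1$.* Again fix a small $\zeta>0$. Split the patterns $\mu\ge2$ into a block $\xi'$ of size $\lfloor aN\rfloor$, where $a=(1-\zeta)\alpha$, and a remaining block $\xi''$. Put

$$\lambda=\frac{1+\zeta}{a\beta}=\frac{1+\zeta}{(1-\zeta)b},$$

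and define $\delta<1/e$ by $\delta\ln(1/\delta)=a\Lambda(\lambda)$. As $b$ varies, $\lambda$ stays in a compact subset of $(1,\infty)$. Hence, uniformly in $b$, we have $\ln(1/\delta)=(1+o(1))\ln\beta$ and $\delta/a=o(1)$.

By the two parts of Lemma 6.1, there is a set $S$ of size $k=\lfloor\delta N\rfloor$, depending only on $\xi'$, with

$$(\mathbf 1,J_S'\mathbf 1)\ge(1-o(1))\lambda ak,\qquad\|J_S'\|\le(1+o(1))\lambda a.$$

Expanding the square gives $\|J_S'\mathbf 1/(\lambda a)-\mathbf 1\|^2=o(1)k$. Define, in the coordinates of the first block,

$$v'=-\frac{m^*}{\lambda aN}\sum_{i\in S}\xi_i'.$$

Then $\|v'\|^2\le(1+o(1))\delta/(\lambda a)$. The residuals $r_i=m^*+(\xi_i',v')$, $i\in S$, satisfy $\|r\|^2=o(1)k$.

We remove the residuals with the second block, which is independent of $S$. Apply the proof of Lemma 2.1 to the single set $S$, with $s=5\delta N$. It shows that the Gram matrix $J_S''$ of the second block has smallest eigenvalue at least $\zeta\alpha/2$. So there is a vector $v''$, in the coordinates of that block, with $(\xi_i'',v'')=-r_i$ on $S$ and

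$$\|v''\|^2\le\frac{2\|r\|^2}{\zeta\alpha N}=o(1)\frac\delta a.$$

At $m=m^*e^1+v'+v''$ we have $(\xi_i,m)=0$ for all $i\in S$. By (4.1), the smallest eigenvalue of the Hessian there is at most

$$1-\beta\|J_S'\|\le1-(1+\zeta)(1-o(1))<0.$$

Therefore

$$2R_N^2\ln\beta\le(1+o(1))\frac{2\Lambda(\lambda)}\lambda=(1+o(1))\,\psi\Big(\frac{1-\zeta}{1+\zeta}\,b\Big).$$

Since $\psi$ is uniformly continuous on $(0,1]$, a sufficiently small $\zeta$ gives (1.5). ◊◊

## References

[ABC] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306 (2026).

[AGS] D. J. Amit, H. Gutfreund, H. Sompolinsky, Statistical mechanics of neural networks near saturation, Ann. Phys. 173 (1987).

[BCT] J. D. Blanchard, C. Cartis, J. Tanner, Compressed sensing: how sharp is the restricted isometry property?, arXiv:1004.5026.

[BG1] A. Bovier, V. Gayrard, The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution, Probab. Theory Related Fields 107 (1997). Numbering refers to arXiv:cond-mat/9507111.

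[BG2] A. Bovier, V. Gayrard, Hopfield models as generalized random mean field models, arXiv:cond-mat/9607103.

[BG3] A. Bovier, V. Gayrard, Metastates in the Hopfield model in the replica symmetric regime, arXiv:cond-mat/9706080.

[BT] B. Bah, J. Tanner, Bounds of restricted isometry constants in extreme asymptotics: formulae for Gaussian matrices, arXiv:1207.4883.

[Fr] A. M. Frieze, On the independence number of random graphs, Discrete Math. 81 (1990).

[G] E. Gardner, Structure of metastable states in the Hopfield model, J. Phys. A 19 (1986).

[Ho] J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, Proc. Natl. Acad. Sci. USA 81 (1984).

[KBH] R. Kühn, S. Bös, J. L. van Hemmen, Statistical mechanics for networks of graded-response neurons, Phys. Rev. A 43 (1991).

[KP] J. Komlós, R. Paturi, Convergence results in an associative memory model, Neural Networks 1 (1988).

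[N] C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks 1 (1988).

[RV] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, Electron. Commun. Probab. 18 (2013).

[SF] M. Shiino, T. Fukai, Self-consistent signal-to-noise analysis and its application to analogue neural networks with asymmetric connections, J. Phys. A 25 (1992).

[T1] M. Talagrand, A new look at independence, Ann. Probab. 24 (1996).

[T2] M. Talagrand, Mean Field Models for Spin Glasses, Vol. II, Chapter 10, Springer (2011).
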